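\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\T}{^{\mathsf T}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Lq}[1]{\bigl[#1\bigr]_q}
\newcommand{\calV}{\mathcal V}\newcommand{\calR}{\mathcal R}\newcommand{\calN}{\mathcal N}
\newcommand{\ba}{\mathbf a}\newcommand{\bb}{\mathbf b}\newcommand{\be}{\mathbf e}
\newcommand{\bg}{\mathbf g}\newcommand{\bh}{\mathbf h}\newcommand{\bj}{\mathbf j}
\newcommand{\bs}{\mathbf s}\newcommand{\bv}{\mathbf v}\newcommand{\bw}{\mathbf w}
\newcommand{\bx}{\mathbf x}\newcommand{\by}{\mathbf y}\newcommand{\bz}{\mathbf z}
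\newcommand{\bB}{\mathbf B}\newcommand{\bC}{\mathbf C}\newcommand{\bD}{\mathbf D}
\newcommand{\bF}{\mathbf F}\newcommand{\bH}{\mathbf H}\newcommand{\bI}{\mathbf I}
\newcommand{\bJ}{\mathbf J}\newcommand{\bL}{\mathbf L}\newcommand{\bM}{\mathbf M}
\newcommand{\bO}{\mathbf O}\newcommand{\bQ}{\mathbf Q}\newcommand{\bR}{\mathbf R}
\newcommand{\bS}{\mathbf S}\newcommand{\bT}{\mathbf T}\newcommand{\bW}{\mathbf W}
\newcommand{\bY}{\mathbf Y}\newcommand{\bZ}{\mathbf Z}
\newcommand{\bth}{\bm\theta}\newcommand{\bxi}{\bm\xi}\newcommand{\bze}{\bm\zeta}
\newcommand{\bLam}{\bm\Lambda}\newcommand{\bSig}{\bm\Sigma}\newcommand{\bGam}{\bm\Gamma}
\newcommand{\bPhi}{\bm\Phi}\newcommand{\bOm}{\bm\Omega}
\newcommand{\MU}{\mathbf M_{UU}}
\newcommand{\Fb}{\bar{\mathbf F}}\newcommand{\Fh}{\widehat{\mathbf F}}
\newcommand{\kmin}{\kappa_{\min}}\newcommand{\kmax}{\kappa_{\max}}

\begin{document}

\title{Minimax Risk Bounds for Subgraph Filter Learning with Arbitrary Filter Banks}
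\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Subgraph filter learning (SFL) fits a linear filter on $N_0$ accessible nodes to a mapping defined on a larger graph. For the $m$-dimensional space of all $k$-hop filters and sub-Gaussian data, Zhang, Ji, Zhao, Wen and Tay bounded the squared estimation error of ridge regression by a quantity of order $m^2\log(m/\beta)/n$, with $n$ samples and confidence $1-\beta$. We find the optimal rate for every filter bank, including filter algebras whose coefficients are shared between nodes. It is $(m+\rho\log(1/\beta))/n$, where $\rho\le N_0$ is a nuclear-norm rank of the bank. Neither stationarity nor independence between nodes, or between input and noise, is needed. A minimax lower bound matches the result up to a universal constant for every bank and input covariance, once $n\ge\rho\log(1/\beta)$. The upper bound takes effect after order $(1+\delta)\log N_0+\log(1/\beta)$ samples, where the local dimension $\delta$ can be as small as $m/N_0$. For Markov inputs and local ambient filters, we also determine the exact worst-case ratio of the $k$-hop approximation error to the error caused by the hidden nodes.
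\end{abstract}

\section{Introduction}\label{sec:intro}

Filtering in graph signal processing is usually designed for a graph that is seen in full \cite{Ort18}. Zhang \emph{et al.} \cite{ZJZWT} introduced subgraph filter learning (SFL) for the case in which a user sees only a node subset $U$. The owner of the graph chooses a filter bank on $U$, fits a filter in its span to training signals, and hands the result to the user. The basic statistical question is how the quality of this filter depends on the bank and on the number of samples.

The main theorem of \cite{ZJZWT} addresses this question for the space $\calV_k$ of all filters that connect nodes at most $k$ hops apart. It leaves three gaps. Its estimation bound is quadratic in $m=\dim\calV_k$ and has no accompanying lower bound. It does not treat the filter algebras proposed in the same paper, in which one coefficient acts on many nodes. Finally, its approximation bound gives no rate of decay in $k$.

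Shared coefficients are the main difficulty. One training signal supplies $N_0=|U|$ equations, but sub-Gaussianity allows them to be strongly dependent. Bernstein's inequality with a covering argument requires $n\gtrsim m$ and gives the error $\rho\,(m+\log(1/\beta))/n$, where the parameter $\rho$ of Definition~\ref{def:lev} is typically of order $N_0$. We show that $\rho$ multiplies only the confidence term, and that it cannot be removed from there. Our contributions are the following.
\begin{itemize}
\item For the estimator of \cite{ZJZWT}, under weaker assumptions and for every filter bank, we prove the estimation bound $(m+\rho\log(1/\beta))/n$, along with a version for anisotropic noise (Theorem~\ref{thm:main}). It contains no condition number and can apply when $n\ll m$. On $\calV_k$, the factor $m^2\log(m/\beta)$ becomes $d_{\max}+\log(1/\beta)$, where $d_{\max}$ is the size of the largest $k$-hop neighborhood in $U$.
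\item We prove a matching minimax lower bound for each bank separately (Theorem~\ref{thm:lower}). We also show that the sample-size requirement is optimal in the worst case, up to a logarithm of the local dimension (Proposition~\ref{prop:size}).
\item For Markov inputs and local ambient filters, we show that the approximation error is an exponentially small multiple of the error due to hidden nodes, with the best possible constant (Theorem~\ref{thm:pop}).
\end{itemize}

\subsection{Related Work}

\subsubsection{Random-design regression}
Least squares with a scalar response is well understood \cite{HKZ,LM,Oli,Mou}. Over $\calV_k$, SFL splits into one scalar regression per node, so the scalar sub-Gaussian rate and a union bound already give $(m+N_0\log(N_0/\beta))/n$. For that space, our gain over the scalar theory is the removal of $\log N_0$ and the matching lower bound. When coefficients are shared, the problem does not split and the $nN_0$ scalar equations are not independent, so those results do not apply.

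\subsubsection{Learning structured matrices}
Amsel \emph{et al.} \cite{Ams} show that order $s/\varepsilon$ Gaussian matrix-vector products give a $(1+\varepsilon)$-optimal approximation with a prescribed pattern of $s$ entries per row. Gallmeier and Otto \cite{GO} give such a guarantee for prescribed row subspaces. Musco and Ramesh \cite{MR} nearly determine the query complexity of each sparsity pattern. In these works the learner chooses the inputs and the response is linear. In SFL the input law is unknown, and the response may be nonlinear and noisy.

\subsubsection{Sub-Gaussian comparison}
Using a tensorization idea of Liu \cite{Liu}, van Handel \cite{vH} proved that a sub-Gaussian vector is dominated in convex order by a Gaussian one. Hua, Song and Tudose \cite{HST} showed that the corresponding martingale coupling can be given strongly log-concave conditional laws. That construction is theirs. Our step is to apply it to products of dependent inputs and residuals, where it separates the two terms of the optimal rate.

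\subsubsection{Locality of linear prediction}
The small influence of distant observations is known in kriging as screening \cite{Ste}. Chebyshev approximation is the classical route to decay of inverses of sparse matrices \cite{DMS} and to quadrature bounds on quadratic forms \cite{GM}. We use this method to compare two Schur complements.

\emph{Organization of the paper.} Section~\ref{sec:problem} recalls the problem and the known bounds. Section~\ref{sec:banks} defines the parameters of a filter bank. Sections~\ref{sec:bounds} and~\ref{sec:lower} contain the upper and lower bounds, whose proofs are in the Appendix.

\emph{Notations.} We write $\norm{\cdot}$ for the Euclidean and operator norms, $\norm{\cdot}_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\norm{\cdot}_*$ for the nuclear norm. For a real random variable $X$, $\Lq{X}=(\E|X|^q)^{1/q}$ and $\norm{X}_{\psi_2}=\inf\{s>0:\E\exp(X^2/s^2)\le2\}$. The letters $c,C$ denote positive universal constants that may change between occurrences.

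\section{The Subgraph Filter Learning Problem}\label{sec:problem}

\subsection{Problem Formulation}

Let $G=(V,E)$ be a finite graph with hop distance $d_G$ and Laplacian $\bL$, and let $U\subseteq V$ have $N_0\ge1$ nodes. The input $\bx$ and output $\by$ are square-integrable random vectors in $\bbR^V$. We assume that $\bM=\E\bx\bx\T$ is positive definite, with extreme eigenvalues $\kmin,\kmax$ and condition number $\kappa=\kmax/\kmin$. For $\bF\in\bbR^{N_0\times N_0}$ and $\eta\ge0$, put
\[
\calR(\bF)=\E\norm{\by_U-\bF\bx_U}^2,\qquad
\norm{\bF}_{\bM}^2=\tr(\bF\MU\bF\T),\qquad
\norm{\bF}_\eta^2=\norm{\bF}_{\bM}^2+\eta\norm{\bF}_F^2 .
\]
The oracle filter $\bF^*$ minimizes $\calR$ over all matrices. The best ambient linear filter is $\bJ=\E[\by\bx\T]\bM^{-1}$, and its risk on $U$ is $\calR_0=\E\norm{(\by-\bJ\bx)_U}^2$. Thus $\calR(\bF^*)-\calR_0$ is the error caused by hiding $U^c$.

Let $\calV\subseteq\bbR^{N_0\times N_0}$ be the span of the filter bank. It may be any linear subspace, and $m\ge1$ denotes its dimension. The $k$-hop space $\calV_k$ consists of the matrices whose row $u$ is supported on
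\[
U_u=\{v\in U:d_G(u,v)\le k\}\qquad\text{for each }u\in U.
\]
With $d_u=|U_u|$, its dimension is $\sum_ud_u$. We write $d_{\max}=\max_ud_u$.

\subsection{Empirical Optimization and Known Bounds}

Given independent copies $(\bx^i,\by^i)_{i=1}^n$ of $(\bx,\by)$, the ridge estimator is
\[
\Fh_\eta\in\operatorname*{arg\,min}_{\bF\in\calV}\ \frac1n\sum_{i=1}^n\norm{\by^i_U-\bF\bx^i_U}^2+\eta\norm{\bF}_F^2 .
\]
Let $\Fb_\eta$ minimize $\calR(\bF)+\eta\norm{\bF}_F^2$ over $\calV$, and write $\Fb=\Fb_0$. As in \cite{ZJZWT}, orthogonality gives
\begin{align}
\calR(\Fh_\eta)&=\calR(\Fb)+\norm{\Fh_\eta-\Fb}_{\bM}^2\notag\\
&\le\calR(\bF^*)+\norm{\bF^*-\Fb}_{\bM}^2+2\norm{\Fb-\Fb_\eta}_{\bM}^2+2\norm{\Fh_\eta-\Fb_\eta}_{\bM}^2 .\label{eq:decomp}
\end{align}
The last three terms are the approximation, regularization and estimation errors.

Let $N_{>k}$ count the ordered pairs in $U$ at distance greater than $k$. Let $s_c$ be the largest $|\bJ_{uv}|$ over these pairs, and $s_\partial$ the largest over $U\times U^c$; an empty maximum is zero. For $\calV=\calV_k$, the bounds of \cite[Sec.~IV]{ZJZWT} that we improve read
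\begin{align}
\calR(\bF^*)-\calR_0&\le\kmax|U||U^c|s_\partial^2,\label{eq:old1}\\
\norm{\bF^*-\Fb}_{\bM}^2&\le\kmax N_{>k}\bigl(s_c+s_\partial\norm{\bM_{U^cU}\MU^{-1}}_1\bigr)^2,\label{eq:old2}\\
\norm{\Fh_\eta-\Fb_\eta}_{\bM}^2&\le\frac{\kmax}{(\kmin/2+\eta)^2}\,
\mathcal O\Bigl(\frac{(m+m^2\Theta_\eta^2)\log(m/\beta)}{n}\Bigr).\label{eq:old3}
\end{align}
The last one holds with probability $1-\beta$ for sufficiently large $n$, with $\Theta_\eta^2=(\kmin+\eta)^{-2}\sum_{u\in U}\sum_{v\in U_u}(\bJ\bM)_{uv}^2$.

\section{Leverage and Rank of a Filter Bank}\label{sec:banks}

This section introduces the quantities that govern the estimation error. They depend on $\calV$, $\MU$ and $\eta$.

\begin{Definition}\label{def:lev}
Let $\bQ_1,\dots,\bQ_m$ be an orthonormal basis of $(\calV,\norm{\cdot}_\eta)$. The \emph{leverage matrix} and the \emph{local dimension} are
\[
\bLam=\sum_{j=1}^m\bQ_j\MU\bQ_j\T,\qquad \delta=\norm{\bLam}.
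\]
For $\bSig\succeq0$, let
\[
\rho(\bSig)=\max\bigl\{\norm{\bSig^{1/2}\bF\MU^{1/2}}_*^2:\ \bF\in\calV,\ \norm{\bF}_\eta\le1\bigr\}.
\]
We call $\rho=\rho(\bI)$ the \emph{nuclear rank} of the bank.
\end{Definition}

An orthogonal change of basis leaves $\bLam$ unchanged. This matrix describes how the $m$ degrees of freedom are spread over the output nodes.

\begin{Proposition}\label{prop:lev}
The following hold.
\begin{enumerate}
\item[(i)] $\tr\bLam\le m$, with equality for $\eta=0$. Also $\rho(\bSig)\le\tr\bSig$, so $\rho\le N_0$.
\item[(ii)] If $\calV\subseteq\calV_k$, then $\bLam\preceq\operatorname{diag}(d_u)$, with equality for $\calV=\calV_k$ and $\eta=0$.
\item[(iii)] If $\{\bQ_j^\circ\}$ is a Frobenius-orthonormal basis of $\calV$, then $\bLam\preceq\frac{\kmax}{\kmin+\eta}\sum_j\bQ_j^\circ(\bQ_j^\circ)\T$.
\end{enumerate}
\end{Proposition}

\begin{proof}
The sum in (iii) does not depend on the basis, so we may take the $\bQ_j^\circ$ to be orthogonal for $\norm{\cdot}_{\bM}$ as well. Then $\gamma_j=\norm{\bQ_j^\circ}_{\bM}^2$ lies in $[\kmin,\kmax]$, and
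\[
\bLam=\sum_j(\gamma_j+\eta)^{-1}\bQ_j^\circ\MU(\bQ_j^\circ)\T .
\]
This proves (iii) and the trace statement, and shows that $\bLam$ decreases with $\eta$. The bound on $\rho(\bSig)$ follows from $\norm{\bSig^{1/2}\bB}_*\le\norm{\bSig^{1/2}}_F\norm{\bB}_F$.

Extending an orthonormal basis shows that $\bLam$ increases with $\calV$. For $\calV_k$ and $\eta=0$, filters supported on different rows are orthogonal. Row $u$ contributes $d_u$ basis elements, and each adds $1$ to the entry $(u,u)$ of $\bLam$ and nothing elsewhere.
\end{proof}

Part (iii) bounds $\delta$ from the bank alone, up to the condition number. For an example, let $U$ be every second node of a cycle of length $2N_0$, let $\bM=\bI$ and $\eta=0$, and take the $N_0$ cyclic shifts of $U$ as the bank. Then $m=\rho=N_0$, while $\bLam=\bI$ and $\delta=1$.

\section{Performance Risk Bounds}\label{sec:bounds}

We now bound the terms of \eqref{eq:decomp}. The estimation error requires one assumption.

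\begin{Assumption}\label{asm}
Let $\be=\by_U-\Fb_\eta\bx_U$. There are $K\ge1$ and $\bSig\succeq0$ such that, for all $\ba\in\bbR^{N_0}$,
\[
\norm{\ba\T\bx_U}_{\psi_2}^2\le K^2\,\ba\T\MU\ba,\qquad
\norm{\ba\T\be}_{\psi_2}^2\le\ba\T\bSig\ba .
\]
\end{Assumption}

This holds whenever $\bx_U$ and $\by_U$ are sub-Gaussian. Indeed, with $\sigma_y=\sup_{\norm{\ba}=1}\norm{\ba\T\by_U}_{\psi_2}$, the triangle inequality allows
\begin{equation}\label{eq:generic}
\bSig=2\sigma_y^2\bI+2K^2\Fb_\eta\MU\Fb_\eta\T .
\end{equation}
In \cite{ZJZWT}, $\by=f(\bx)+\bw$ with $\bx,\bw$ sub-Gaussian and $\norm{f(\bx)}\le L_f\norm{\bx}$, so Assumption~\ref{asm} is satisfied. We do not use the further conditions imposed there, namely zero means, stationarity and uncorrelated noise.

We work in the coordinates of Definition~\ref{def:lev}. Put
\[
\bz=\MU^{-1/2}\bx_U,\qquad \bB_j=\bQ_j\MU^{1/2},\qquad \bB_{\bth}=\sum_j\theta_j\bB_j,\qquad
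\bPhi(\bz)=[\bB_1\bz\ \cdots\ \bB_m\bz].
\]
Then $\bPhi(\bz)\bth=\bB_{\bth}\bz$ and $\norm{\bB_{\bth}}_F\le\norm{\bth}$. Define
\[
\widehat\bGam=\frac1n\sum_i\bPhi(\bz^i)\T\bPhi(\bz^i),\qquad
\bGam=\E\widehat\bGam\preceq\bI,\qquad
\bs=\frac1n\sum_i\bPhi(\bz^i)\T\be^i-\E\,\bPhi(\bz)\T\be .
\]
Three lemmas prepare the main theorem.

\begin{Lemma}\label{lem:compare}
Let $\bxi\in\bbR^d$ satisfy $\norm{\ba\T\bxi}_{\psi_2}\le\norm{\ba}$ for all $\ba$. There is a random matrix $\bR$ with $0\preceq\bR\preceq\bI$ such that, for every seminorm $\norm{\cdot}_\circ$ on $\bbR^{d\times d}$ and all $n,q\ge1$,
\[
\Lq{\norm{\textstyle\sum_{i=1}^n(\bxi_i\bxi_i\T-\E\bxi\bxi\T)}_\circ}
\le C\Lq{\norm{\textstyle\sum_{i=1}^n(\bg_i\bg_i\T-\bI)}_\circ}
+C\Lq{\norm{\textstyle\sum_{i=1}^n(\bR_i-\E\bR)}_\circ}.
\]
Here $(\bxi_i)$, $(\bg_i)$ and $(\bR_i)$ are sequences of independent copies of $\bxi$, of $\bg\sim\calN(0,\bI)$ and of $\bR$.
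\end{Lemma}

Lemma~\ref{lem:compare} is a consequence of the coupling in \cite{HST}. It confines the effect of dependence between coordinates to a matrix of bounded operator norm. The dual of the operator norm is the nuclear norm, which is how $\rho$ enters the next bound.

\begin{Lemma}\label{lem:score}
Under Assumption~\ref{asm}, for $2\le q\le n$,
\[
\Lq{\norm{\bs}}\le CK\sqrt{\frac{\tr(\bLam\bSig)+q\rho(\bSig)}{n}} .
\]
\end{Lemma}

\begin{Lemma}\label{lem:gram}
Let $\ell=\log(2N_0)$. Under Assumption~\ref{asm}, for $q\ge2$ and $n\ge(1+\delta)\ell+q$,
\[
\Lq{\norm{\widehat\bGam-\bGam}}\le CK^2\sqrt{\frac{(1+\delta)\ell+q}{n}} .
\]
\end{Lemma}

Lemma~\ref{lem:gram} shows that the $m\times m$ Gram matrix can concentrate with far fewer than $m$ samples, even if the sample covariance of $\bx_U$ is singular.

\begin{Theorem}[Estimation error for every filter bank]\label{thm:main}
Suppose Assumption~\ref{asm} holds. Let $\eta\ge0$, $0<\beta\le1/8$ and $t=\log(1/\beta)$. Suppose that either
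\begin{equation}\label{eq:n1}
n\ge CK^4\bigl((1+\delta)\log(2N_0)+t\bigr),
\end{equation}
or $\calV\subseteq\calV_k$ and
\begin{equation}\label{eq:n2}
n\ge CK^4\bigl(d_{\max}+\log N_0+t\bigr).
\end{equation}
Then, with probability at least $1-\beta$, the estimator $\Fh_\eta$ is unique and
\begin{equation}\label{eq:main}
\norm{\Fh_\eta-\Fb_\eta}_{\bM}^2\le\norm{\Fh_\eta-\Fb_\eta}_\eta^2\le CK^2\,\frac{\tr(\bLam\bSig)+\rho(\bSig)\,t}{n}.
\end{equation}
For $\bSig=\sigma^2\bI$, the right side is at most $CK^2\sigma^2(m+\rho t)/n$.
\end{Theorem}

The theorem covers the subgraph filter free algebras of \cite{ZJZWT}, with $m$ their true rather than formal dimension. In the cycle example at fixed confidence, it gives error of order $N_0/n$ once $n\gtrsim\log N_0$. The covering argument gives $N_0^2/n$ once $n\gtrsim N_0$. On $\calV_k$, we obtain a term-by-term comparison with \eqref{eq:old3}.

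\begin{Corollary}\label{cor:khop}
Let $\calV=\calV_k$. Under the assumptions of \cite{ZJZWT} and \eqref{eq:n2}, with probability at least $1-\beta$,
\[
\norm{\Fh_\eta-\Fb_\eta}_{\bM}^2\le CK^2\,\frac{\sigma_y^2(m+N_0t)+K^2\kmax\Theta_\eta^2\,(d_{\max}+t)}{n}.
\]
\end{Corollary}

Thus $m\log(m/\beta)$ is replaced by $m+N_0t$, and $m^2\log(m/\beta)$ by $d_{\max}+t$, where $d_{\max}\le N_0\le m$. We turn to the other terms of \eqref{eq:decomp}, which depend only on second moments.

\begin{Theorem}[Population errors]\label{thm:pop}
The following bounds hold.
\begin{enumerate}
\item[(i)] For $\calV=\calV_k$,
\[
\calR(\bF^*)-\calR_0+\norm{\bF^*-\Fb}_{\bM}^2\le\kmax\sum_{u\in U}\sum_{v\in V\setminus U_u}\bJ_{uv}^2\le\kmax\bigl(|U||U^c|s_\partial^2+N_{>k}s_c^2\bigr).
\]
\item[(ii)] Let $\calV=\calV_k$ and $\kappa>1$. Suppose that $(\bM^{-1})_{uv}=0$ when $d_G(u,v)>1$, and that $\bJ_{uv}=0$ when $d_G(u,v)>r$, for an integer $1\le r\le k$. Define $\vartheta>0$ by $\cosh\vartheta=(\kappa+1)/(\kappa-1)$. Then
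\begin{equation}\label{eq:local}
\norm{\bF^*-\Fb}_{\bM}^2\le\frac{\calR(\bF^*)-\calR_0}{\sinh^2\bigl((k-r+1)\vartheta\bigr)} .
\end{equation}
For every such $\kappa,k,r$, there is an instance in which both sides are equal and positive.
\item[(iii)] For every $\calV$,
\[
\norm{\Fb-\Fb_\eta}_{\bM}^2\le\min\Bigl\{\frac\eta4\norm{\Fb}_F^2,\ \frac{\eta^2}{(\kmin+\eta)^2}\norm{\Fb}_{\bM}^2\Bigr\}.
\]
\end{enumerate}
\end{Theorem}

Part (i) is elementary, but it shows that the term $s_\partial\norm{\bM_{U^cU}\MU^{-1}}_1$ can be deleted from the sum of \eqref{eq:old1} and \eqref{eq:old2}. Part (iii) is the standard ridge bias bound, recorded to complete \eqref{eq:decomp}.

Part (ii) applies to the diffusion example of \cite{ZJZWT}, in which $\bM^{-1}=\bL+\mu\bI$ and $\by=(\bI-\zeta\bL)\bx$. There $\calR_0=0$, and the approximation error is at most $\calR(\bF^*)/\sinh^2(k\vartheta)$ with $\cosh\vartheta=1+2\mu/\norm{\bL}$, for every $U$. By contrast, \eqref{eq:old2} depends on $k$ only through $N_{>k}$, which is of order $N_0^2$ for fixed $k$ and bounded degree.

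\begin{Corollary}[Relative risk]\label{cor:rel}
In Theorem~\ref{thm:main}, let $\eta=0$ and suppose that one can take $\bSig=K^2\E\be\be\T$. (For centered jointly Gaussian data, $K=2$ works.) Then, with probability at least $1-\beta$,
\[
\calR(\Fh_0)\le\Bigl(1+CK^4\frac{\delta+t}{n}\Bigr)\calR(\Fb).
\]
In the setting of Theorem~\ref{thm:pop}(ii), moreover, $\delta=d_{\max}$ and $\calR(\Fb)\le\coth^2((k-r+1)\vartheta)\,\calR(\bF^*)$.
\end{Corollary}

\section{Optimality of the Bounds}\label{sec:lower}

In this section $\eta=0$. Fix $\calV$, $\bM$ and $\bSig\succ0$. Let $\mathcal P$ be the set of laws for which $\bx\sim\calN(0,\bM)$ and $\by=f(\bx)+\bw$, where $f$ is linear, $\bw$ is sub-Gaussian, $\E[\bw\mid\bx]=0$, and Assumption~\ref{asm} holds with this $\bSig$ and $K=2$. If $\bM$ commutes with $\bL$, these laws meet all the assumptions of \cite{ZJZWT}. A \emph{learner} is a measurable map from the $n$ complete ambient pairs to a filter $\widetilde\bF\in\calV$. It may use $G$, $\bM$, $\bSig$ and $\beta$.

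\begin{Theorem}[Minimax lower bound]\label{thm:lower}
Let $0<\beta\le1/8$ and $t=\log(1/\beta)$. For every learner there is a law in $\mathcal P$ under which, with probability at least $\beta$,
\begin{equation}\label{eq:lower}
\norm{\widetilde\bF-\Fb}_{\bM}^2\ge c\,\frac{\tr(\bLam\bSig)+\rho(\bSig)\,t}{n},
\end{equation}
provided that one of the following holds:
\begin{enumerate}
\item[(a)] $n$ exceeds a threshold that depends only on $\calV,\bM,\bSig,\beta$;
\item[(b)] $\bSig=\sigma^2\bI$ and $n\ge\rho t$.
\end{enumerate}
If $\bSig=\sigma^2\bI$ and $\bI\in\calV$, the statement also holds for all $n\ge t$ with right side $c\sigma^2(m+N_0t/\kappa)/n$.
\end{Theorem}

Hence least squares is minimax optimal up to a universal constant for each bank, whenever Theorem~\ref{thm:main} and (a) or (b) apply. The last statement covers $\calV_k$, polynomial banks and filter algebras that contain the identity. The hard instance for the confidence term is a random gain common to all nodes. One signal reveals only one draw of that gain, however many nodes are observed.

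For $\bSig=0$, the bound \eqref{eq:main} asserts exact recovery, which on $\calV_k$ requires $n\ge d_{\max}$. The next result shows that, for general banks, the product in \eqref{eq:n1} cannot be replaced by a sum as in \eqref{eq:n2}.

\begin{Proposition}\label{prop:size}
Let $D\ge2$ be an integer and $\bx\sim\calN(0,\bI)$. For infinitely many $N_0$ there is a space $\calV$ with $\delta=D$ and the following property. If
\[
n\le\frac{(D-1)\log(2N_0)}{1+\log D},
\]
then for every learner there is $\bF\in\calV$ such that, on the noiseless data $\by_U=\bF\bx_U$, $\by_{U^c}=0$, we have $\widetilde\bF\ne\bF$ almost surely.
\end{Proposition}

\section{Conclusion}

The leverage matrix and the nuclear rank determine the minimax estimation error of SFL with sub-Gaussian data, for every filter bank. For Markov inputs and local ambient filters, the cost of restricting to $k$ hops has an exact worst-case value.

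Three questions remain. A factor of order $1+\log\delta$ separates \eqref{eq:n1} from Proposition~\ref{prop:size}. For anisotropic noise, the lower bound is proved only for large $n$. Finally, we do not know the sharp form of \eqref{eq:local} for smooth power spectra that are not Markov.

\appendices
\section{Proofs}

We repeatedly use Gaussian concentration \cite[Ch.~5]{Ver}: if $\varphi\ge0$ is $L$-Lipschitz and $\bg$ is standard Gaussian, then
\begin{equation}\label{eq:conc}
\Lq{\varphi(\bg)}\le\E\varphi(\bg)+CL\sqrt q .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
Multiplying $\bxi$ by an independent random sign changes neither the hypothesis nor $\bxi\bxi\T$, so assume $\E\bxi=0$. We construct a coupling of $\bze=\bxi/(2C_1)$ and $\bg\sim\calN(0,\bI)$, with $C_1$ universal, such that
\begin{equation}\label{eq:coupling}
\E[\bg\mid\bze]=\bze,\qquad \bR:=\operatorname{Cov}(\bg\mid\bze)\preceq\bI .
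\end{equation}
This suffices, because it gives
\[
\bze\bze\T-\E\bze\bze\T=\E[\bg\bg\T-\bI\mid\bze]-(\bR-\E\bR).
\]
Summing $n$ independent copies and applying the triangle and conditional Jensen inequalities then proves the lemma. The construction follows \cite{Liu,vH} in Step~1 and \cite[Prop.~3.3]{HST} in Step~2. We include it so that the proof rests on textbook results.

\emph{Step 1.} Suppose that $\bxi$ takes finitely many distinct values $\bxi^{(a)}$, with probabilities $p_a>0$. Let $(u_a,\bv_a)\in\bbR\times\bbR^d$ satisfy $\sum_ap_a(u_a,\bv_a)=0$, and put $\phi(\bg)=\max_a(u_a+\bv_a\T\bg)\ge0$. We claim that
\begin{equation}\label{eq:cx}
\sum_ap_a\bv_a\T\bxi^{(a)}\le C_1\E\phi(\bg).
\end{equation}
Talagrand's comparison theorem \cite[Sec.~8.6]{Ver} states that a centered random vector $\bZ$ with $\norm{\ba\T\bZ}_{\psi_2}\le\norm{\ba}$ for all $\ba$ satisfies $\E\max_{\ba\in A}\ba\T\bZ\le C\,\E\max_{\ba\in A}\ba\T\bg$ for every finite set $A$.

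Draw independent labels $a_1,\dots,a_L$ from $(p_a)$. The vector $\bZ=(\bxi^{(a_1)},\dots,\bxi^{(a_L)})$ meets the hypothesis up to a universal factor, since its blocks are independent and centered. For $\varepsilon>0$, take
\[
A=\Bigl\{(\bv_{b_1},\dots,\bv_{b_L}):\sum_iu_{b_i}\ge-\varepsilon L\Bigr\}.
\]
This set is nonempty, and the expected Gaussian maximum over it is at most $L(\E\phi(\bg)+\varepsilon)$. By the law of large numbers, the choice $b_i=a_i$ is allowed with probability tending to one. All inner products with $\bZ$ are $O(L)$, so $\E\max_{\ba\in A}\ba\T\bZ\ge L\sum_ap_a\bv_a\T\bxi^{(a)}-o(L)$. Letting $L\to\infty$ and then $\varepsilon\to0$ gives \eqref{eq:cx}.

\emph{Step 2.} With $\bze^{(a)}=\bxi^{(a)}/(2C_1)$, consider the differentiable function
\[
\Psi\bigl((u_a,\bv_a)_a\bigr)=\E\log\sum_a\exp(u_a+\bv_a\T\bg)-\sum_ap_a(u_a+\bv_a\T\bze^{(a)}).
\]
On the subspace $\sum_ap_a(u_a,\bv_a)=0$, inequality \eqref{eq:cx} gives $\Psi\ge\frac12\E\phi(\bg)$. This lower bound is continuous and positively homogeneous. It vanishes only at the origin, because nonpositive affine functions with weighted average zero all vanish. Hence $\Psi$ attains its minimum on the subspace. Adding the same pair to every $(u_a,\bv_a)$ does not change $\Psi$, so the minimum is global.

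At a minimizer, put $\pi_a(\bg)=\exp(u_a+\bv_a\T\bg)/\sum_b\exp(u_b+\bv_b\T\bg)$. The gradient of $\Psi$ vanishes, that is,
\[
\E\pi_a(\bg)=p_a,\qquad \E[\bg\,\pi_a(\bg)]=p_a\bze^{(a)} .
\]
Given $\bg$, set $\bze=\bze^{(a)}$ with probability $\pi_a(\bg)$. Then $\bze$ has the required law and $\E[\bg\mid\bze]=\bze$. The conditional density of $\bg$ is proportional to $\exp(-\norm{\bg}^2/2)\pi_a(\bg)$, and $\log\pi_a$ is concave. By the Brascamp--Lieb inequality \cite{BL}, a density $\exp(-\psi)$ with $\nabla^2\psi\succeq\bI$ has covariance at most $\bI$. This proves \eqref{eq:coupling} for finite support.

\emph{Step 3.} In general, condition $\bxi$ on finite $\sigma$-fields that increase to $\sigma(\bxi)$. The resulting vectors converge to $\bxi$ and satisfy the same hypothesis, by Jensen's inequality. Their couplings have uniformly bounded fourth moments, so a subsequence converges weakly. For every $\bb$ and every bounded continuous $\chi\ge0$, the relations
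\[
\E[(\bg-\bze)\chi(\bze)]=0,\qquad
\E\bigl[(\bb\T(\bg-\bze))^2\chi(\bze)\bigr]\le\norm{\bb}^2\,\E\chi(\bze)
\]
pass to the limit by uniform integrability. They imply \eqref{eq:coupling}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:score}]
Write $\nu=\tr(\bLam\bSig)$, $\tau=\rho(\bSig)$, $\bD_j=\bSig^{1/2}\bB_j$ and $\bD_{\bth}=\sum_j\theta_j\bD_j$. Then
\begin{equation}\label{eq:D}
\sum_j\norm{\bD_j}_F^2=\nu,\qquad \norm{\bD_{\bth}}_F\le\norm{\bD_{\bth}}_*\le\sqrt\tau\,\norm{\bth}.
\end{equation}
Assumption~\ref{asm} places $\be$ in the range of $\bSig$ almost surely. Using the pseudoinverse, write $\be=\bSig^{1/2}\bm\epsilon$ with $\norm{\ba\T\bm\epsilon}_{\psi_2}\le\norm{\ba}$. By the triangle inequality, $\bxi=(\bm\epsilon,\bz/K)/\sqrt2$ satisfies the hypothesis of Lemma~\ref{lem:compare}, whatever the dependence between its two blocks. For a $2N_0\times2N_0$ matrix $\bW$ with upper right block $\bW_{12}$, let
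\[
\norm{\bW}_\circ=\Bigl(\sum_j\langle\bD_j,\bW_{12}\rangle^2\Bigr)^{1/2}=\max_{\norm{\bth}=1}\langle\bD_{\bth},\bW_{12}\rangle .
\]
Then $n\norm{\bs}=2K\norm{\sum_i(\bxi_i\bxi_i\T-\E\bxi\bxi\T)}_\circ$. We bound the two terms of Lemma~\ref{lem:compare}.

\emph{Bounded term.} Since $\norm{\bR_{12}}\le1$, \eqref{eq:D} gives $\norm{\bR}_\circ\le\sqrt\tau$. Thus $\norm{\sum_i(\bR_i-\E\bR)}_\circ$ is the length of a sum of independent centered Euclidean vectors, each of length at most $2\sqrt\tau$. Its mean is at most $\sqrt{n\tau}$. By the bounded differences inequality, its $L^q$ norm is at most $C\sqrt{nq\tau}$.

\emph{Gaussian term.} This term is $\Lq{\norm{\bY}}$, where $Y_j=\sum_i\bh_i\T\bD_j\bg_i$ and all $\bh_i,\bg_i\sim\calN(0,\bI_{N_0})$ are independent. Let $\bth\sim\calN(0,\bI_m)$ be independent of them. Given $\bY$, the variable $\bth\T\bY$ is centered Gaussian with variance $\norm{\bY}^2$. Given $\bth$ and $(\bg_i)$, it is centered Gaussian with variance $\sum_i\norm{\bD_{\bth}\bg_i}^2$. Computing its $q$th absolute moment in both ways gives the equality in
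\[
\Lq{\norm{\bY}}=\Lq{(\textstyle\sum_i\norm{\bD_{\bth}\bg_i}^2)^{1/2}}
\le(\sqrt n+C\sqrt q)\Lq{\norm{\bD_{\bth}}_F}
\le(\sqrt n+C\sqrt q)(\sqrt\nu+C\sqrt{q\tau}).
\]
The inequalities use \eqref{eq:conc}, first in $(\bg_i)$ and then in $\bth$, together with \eqref{eq:D}. Since $q\le n$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gram}]
Apply Lemma~\ref{lem:compare} to $\bxi=\bz/K$ with
\[
\norm{\bW}_\circ=\max_{\norm{\bth}=1}|\tr(\bB_{\bth}\bW\bB_{\bth}\T)|\le\norm{\bW}.
\]
Its left side is $nK^{-2}\Lq{\norm{\widehat\bGam-\bGam}}$. The matrix Hoeffding inequality \cite[Thm.~1.3]{Tro12} gives $\Pr(\norm{\sum_i(\bR_i-\E\bR)}\ge x)\le2N_0\exp(-x^2/(8n))$. Hence the bounded term is at most $C\sqrt{n(\ell+q)}$.

For the Gaussian term, let $\bPhi_i=\bPhi(\bg_i)$ and $\bPhi_i'=\bPhi(\bg_i')$, where $(\bg_i')$ is an independent copy of $(\bg_i)$. Put
\[
\bS=\sum_i\bPhi_i\T\bPhi_i,\qquad \bT=\sum_i\bPhi_i\bPhi_i\T,\qquad
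\bY=\sum_i\bPhi_i\T\bPhi_i',\qquad \bZ=\sum_i\bPhi_i(\bPhi_i')\T .
\]
We have $\E\bS=n\bGam$ and $\E\bT=n\bLam$, and we must bound $\Lq{\norm{\bS-\E\bS}}$. By Jensen's inequality, we may replace $\E\bS$ by the independent copy $\bS'$. The rotation $(\bg_i,\bg_i')\mapsto(\bg_i+\bg_i',\bg_i-\bg_i')/\sqrt2$ shows that $\bS-\bS'$ has the law of $\bY+\bY\T$. The same argument applies to $\bT$. For every $q\ge1$, therefore,
\begin{equation}\label{eq:dec}
\Lq{\norm{\bS-\E\bS}}\le2\Lq{\norm{\bY}},\qquad \Lq{\norm{\bT-\E\bT}}\le2\Lq{\norm{\bZ}}.
\end{equation}
Let $\E'$ denote expectation over $(\bg_i')$. Cross terms vanish, so
\begin{align*}
\E'\bY\bY\T&=\sum_i\bPhi_i\T\bLam\bPhi_i\preceq\delta\bS, &
\E'\bY\T\bY&=\E'(\bPhi_1')\T\bT\bPhi_1'\preceq\norm{\bT}\bI,\\
\E'\bZ\bZ\T&=\sum_i\bPhi_i\bGam\bPhi_i\T\preceq\bT, &
\E'\bZ\T\bZ&=\E'\bPhi_1'\bS(\bPhi_1')\T\preceq\delta\norm{\bS}\bI .
\end{align*}
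A centered jointly Gaussian $d\times d$ matrix $\bW$ satisfies $(\E\norm{\bW})^2\le2\log(2d)\max\{\norm{\E\bW\bW\T},\norm{\E\bW\T\bW}\}$ \cite[Thm.~4.1.1]{Tro15}. Put $\omega=\delta\norm{\bS}+\norm{\bT}$. Since $m\le N_0^2$, we get
\begin{equation}\label{eq:nck}
\E'\norm{\bY}\le2\sqrt{\ell\omega},\qquad \E'\norm{\bZ}\le2\sqrt{\ell\omega}.
\end{equation}
Combining this with \eqref{eq:dec} for $q=1$ gives $\E\omega\le2n\delta+4(1+\delta)\sqrt{\ell\,\E\omega}$. As $n\ge(1+\delta)\ell$, it follows that
\[
\E\omega\le4n\delta+16(1+\delta)^2\ell\le20n(1+\delta),\qquad
\E\norm{\bS}\le n+4\sqrt{\ell\,\E\omega}\le Cn .
\]

It remains to pass to higher moments. Because $\norm{\bPhi(\bg)}\le\norm{\bg}$, both $\norm{\bS}^{1/2}$ and $\norm{\bT}^{1/2}$ are $1$-Lipschitz seminorms of $(\bg_i)$. Hence $\sqrt\omega$ is $\sqrt{1+\delta}$-Lipschitz. By \eqref{eq:conc} and $q\le n$,
\[
\Lq{\sqrt\omega}\le C\sqrt{n(1+\delta)},\qquad \Lq{\norm{\bS}^{1/2}}\le C\sqrt n .
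\]
Also $\norm{\bY}\le\norm{\bS}^{1/2}\norm{\bS'}^{1/2}$, so $\norm{\bY}$ is $\norm{\bS}^{1/2}$-Lipschitz in $(\bg_i')$. Applying \eqref{eq:conc} conditionally on $(\bg_i)$ and using \eqref{eq:nck},
\[
\Lq{\norm{\bY}}\le2\sqrt\ell\,\Lq{\sqrt\omega}+C\sqrt q\,\Lq{\norm{\bS}^{1/2}}\le C\sqrt{n\bigl((1+\delta)\ell+q\bigr)} .
\]
Together with \eqref{eq:dec}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $q=2t$, so that $2\le q\le n$. By Markov's inequality, a random variable exceeds three times its $L^q$ norm with probability at most $3^{-2t}\le\beta/2$. We first show that, with probability at least $1-\beta/2$,
\begin{equation}\label{eq:iso}
\widehat\bGam\succeq\bGam-\tfrac12\bI .
\end{equation}
Under \eqref{eq:n1}, this follows from Lemma~\ref{lem:gram}.

Under \eqref{eq:n2}, we use the standard covariance bound \cite[Thm.~4.6.1]{Ver}. For an isotropic vector in $\bbR^d$ with sub-Gaussian constant $K$, it shows that the empirical second moment is at least $\bI/2$ with probability $1-2\exp(-x)$ when $n\ge CK^4(d+x)$. Random signs remove the need for centering. Apply this to the whitened restriction of $\bx$ to each $U_u$, with $x=\log(4N_0/\beta)$. A union bound and a sum over rows give $n^{-1}\sum_i\norm{\bF\bx_U^i}^2\ge\frac12\norm{\bF}_{\bM}^2$ for all $\bF\in\calV_k$. Hence $\widehat\bGam\succeq\bGam/2$, which implies \eqref{eq:iso}.

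Let $\bH_{jl}=\langle\bQ_j,\bQ_l\rangle$, so that $\bGam+\eta\bH=\bI$. On the event \eqref{eq:iso}, we have $\widehat\bGam+\eta\bH\succeq\bI/2$, and $\Fh_\eta$ is unique. Let $\widehat\bth$ and $\bar\bth$ be the coordinates of $\Fh_\eta$ and $\Fb_\eta$. The population normal equation is $\E\,\bPhi(\bz)\T\be=\eta\bH\bar\bth$. The empirical one therefore becomes
\[
(\widehat\bGam+\eta\bH)(\widehat\bth-\bar\bth)=\bs .
\]
Thus $\norm{\Fh_\eta-\Fb_\eta}_\eta=\norm{\widehat\bth-\bar\bth}\le2\norm{\bs}$. Lemma~\ref{lem:score} and Markov's inequality give \eqref{eq:main}. The last statement follows from Proposition~\ref{prop:lev}(i).
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:khop} and~\ref{cor:rel}]
For the matrix \eqref{eq:generic}, Proposition~\ref{prop:lev} gives
\[
\tr(\bLam\bSig)\le2\sigma_y^2m+2K^2d_{\max}\norm{\Fb_\eta}_{\bM}^2,\qquad
\rho(\bSig)\le2\sigma_y^2N_0+2K^2\norm{\Fb_\eta}_{\bM}^2 .
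\]
The normal equation gives $(\kmin+\eta)\norm{\Fb_\eta}_F^2\le\norm{\Fb_\eta}_\eta^2=\langle\Fb_\eta,(\bJ\bM)_{UU}\rangle$. By Cauchy--Schwarz on the $k$-hop entries, $\norm{\Fb_\eta}_F\le\Theta_\eta$. Hence $\norm{\Fb_\eta}_{\bM}^2\le\kmax\Theta_\eta^2$, and Corollary~\ref{cor:khop} follows.

In Corollary~\ref{cor:rel}, $\tr\bSig=K^2\calR(\Fb)$. Use $\tr(\bLam\bSig)\le\delta\tr\bSig$, $\rho(\bSig)\le\tr\bSig$ and the first line of \eqref{eq:decomp}. The final claims follow from Proposition~\ref{prop:lev}(ii) and \eqref{eq:local}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pop}]
Since $\by-\bJ\bx$ is orthogonal to $\bx$,
\begin{equation}\label{eq:rows}
\calR(\bF)-\calR_0=\sum_{u\in U}\E\bigl((\bJ\bx)_u-(\bF\bx_U)_u\bigr)^2 .
\end{equation}

(i) The left side of the claim equals $\calR(\Fb)-\calR_0$. Bound it by evaluating \eqref{eq:rows} at the filter in $\calV_k$ that agrees with $\bJ$ on all permitted entries.

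(ii) Let $\bOm=\bM^{-1}$ and $h=k-r+1$. Fix $u\in U$, and let $\bj\T$ be row $u$ of $\bJ$. By the Schur complement formula, the least mean squared error in predicting $\bj\T\bx$ linearly from $\bx_{V\setminus W}$ is $\bj_W\T(\bOm_{WW})^{-1}\bj_W$. Call this error $E_1$ for $W_1=U^c$ and $E_2$ for $W_2=V\setminus U_u$. By \eqref{eq:rows}, the sums of $E_1$ and $E_2$ over $u$ are $\calR(\bF^*)-\calR_0$ and $\calR(\Fb)-\calR_0$.

The sets $W_1$ and $W_2$ agree within distance $k$ of $u$. The vector $\bj$ is supported within distance $r$, and multiplication by $\bOm$ enlarges the support by at most one hop. By induction, the zero-padded vectors $(\bOm_{W_iW_i})^p\bj_{W_i}$, $i=1,2$, coincide for $0\le p\le h-1$. Taking their inner products, with or without a factor $\bOm$ in between, shows that
\[
I(P)=\bj_{W_i}\T P(\bOm_{W_iW_i})\bj_{W_i}
\]
does not depend on $i$ for any polynomial $P$ of degree at most $2h-1$.

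Both submatrices have their spectrum in $[a,b]=[1/\kmax,1/\kmin]$. With $T_{2h}$ the Chebyshev polynomial, define $P$ by
\[
1-\lambda P(\lambda)=\varepsilon\,T_{2h}\Bigl(\frac{b+a-2\lambda}{b-a}\Bigr),\qquad \varepsilon=\frac1{\cosh(2h\vartheta)} .
\]
The right side equals $1$ at $\lambda=0$, so $P$ is a polynomial of degree $2h-1$. On $[a,b]$ we have $(1-\varepsilon)/\lambda\le P(\lambda)\le(1+\varepsilon)/\lambda$. Therefore
\begin{equation}\label{eq:sandwich}
(1-\varepsilon)E_2\le I(P)\le(1+\varepsilon)E_1 .
\end{equation}
It follows that $E_2-E_1\le2\varepsilon E_1/(1-\varepsilon)=E_1/\sinh^2(h\vartheta)$. Summing over $u$ gives \eqref{eq:local}.

For equality, let $G$ be the path on $\{0,\dots,k+1\}$ and $U^c=\{r,\dots,k\}$. Let $y_0=x_r$, and set all other outputs to zero. Take $\bOm=(\cosh\vartheta)\bI-\bC$, where $\bC$ is the symmetrically normalized adjacency matrix of the subpath $\{r,\dots,k+1\}$, padded with zeros. Only the row $u=0$ contributes to \eqref{eq:rows}, and there $W_2=\{r,\dots,k+1\}$.

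The eigenvalues of $\bC_{W_2W_2}$ are $\cos(i\pi/h)$, $0\le i\le h$. They include $\pm1$, so $\bOm$ has condition number $\kappa$, and $T_{2h}=1$ at each of them. The eigenvalues of $\bC_{W_1W_1}$ are $\cos((2i-1)\pi/(2h))$, $1\le i\le h$, and $T_{2h}=-1$ at each of them. Both inequalities in \eqref{eq:sandwich} are then equalities, and $E_1>0$.

(iii) Write $\Fb=\sum_j\theta_j\bQ_j^\circ$ in the basis from the proof of Proposition~\ref{prop:lev}. The error equals $\sum_j\gamma_j\theta_j^2\eta^2/(\gamma_j+\eta)^2$. Now use $(\gamma_j+\eta)^2\ge4\gamma_j\eta$ or $\gamma_j\ge\kmin$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
It suffices to force each term of \eqref{eq:lower} separately. We set $\by_{U^c}=0$ throughout. Since $\eta=0$, the $\bB_j$ are Frobenius-orthonormal. Let $\Pi$ be the orthogonal projection onto their span. If $\E[\by_U\mid\bx]=\bD\bz$, then $\Fb\MU^{1/2}=\Pi\bD$. Recall that a standard normal variable has $\psi_2$ norm less than $2$.

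\emph{Confidence term.} Let $\norm{\bO}\le1$ and $\varepsilon^2=t/(16n)$. We may assume $n\ge t$; in case (b) this follows from $\rho\ge1$. Consider the two laws
\[
\by_U=\tfrac14S\,\bSig^{1/2}\bO\bz,\qquad S\in\{-1,1\}\text{ independent of }\bx,\qquad \E S=\pm\varepsilon .
\]
For them, $\Fb\MU^{1/2}=\pm\frac\varepsilon4\Pi(\bSig^{1/2}\bO)$. With $f(\bx)=\E[\by\mid\bx]$, both belong to $\mathcal P$ provided that
\begin{equation}\label{eq:adm}
\varepsilon\,\norm{\bSig^{-1/2}\Pi(\bSig^{1/2}\bO)}\le1 .
\end{equation}
By data processing, the Kullback--Leibler divergence between the two sample laws is at most $n\varepsilon\log\frac{1+\varepsilon}{1-\varepsilon}\le4n\varepsilon^2=t/4$. Every test therefore errs under one of them with probability at least $\frac14\exp(-t/4)\ge\beta$ \cite[Thm.~2.2]{Tsy}. Apply this to the test that selects the target nearer to $\widetilde\bF$. Under one of the laws, with probability at least $\beta$,
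\[
\norm{\widetilde\bF-\Fb}_{\bM}^2\ge\frac{t}{256n}\norm{\Pi(\bSig^{1/2}\bO)}_F^2 .
\]
By duality of the operator and nuclear norms, we can choose $\bO$ with $\norm{\Pi(\bSig^{1/2}\bO)}_F^2=\rho(\bSig)$. Condition \eqref{eq:adm} holds for large $n$. It also holds in case (b), where its left side is at most $\varepsilon\sqrt\rho\le1/4$.

If $\bSig=\sigma^2\bI$ and $\bI\in\calV$, take instead $\bO=\MU^{1/2}/\norm{\MU}^{1/2}$. Then $\Pi\bO=\bO$, so \eqref{eq:adm} holds for all $n\ge t$, and $\norm{\bO}_F^2\ge N_0/\kappa$.

\emph{Dimension term.} A Gaussian vector $\bY$ with any mean and covariance $\bC\ne0$ satisfies
\[
\E\exp(-\lambda\norm{\bY}^2)\le\det(\bI+2\lambda\bC)^{-1/2}\le(1+2\lambda\tr\bC)^{-1/2},\qquad\lambda>0.
\]
Markov's inequality with $2\lambda\tr\bC=11$ gives
\begin{equation}\label{eq:small}
\Pr\bigl(\norm{\bY}^2\ge\tfrac1{11}\tr\bC\bigr)\ge\tfrac12 .
\end{equation}
We apply this to the learner's error, conditionally on the data, under a Gaussian prior.

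For $\bSig=\sigma^2\bI$, let $\by_U=\bB_{\bth}\bz+\frac\sigma2\bh$, where $\bh\sim\calN(0,\bI)$ is independent of $\bx$. Each such law is in $\mathcal P$, and $\bth$ is the coordinate vector of $\Fb$. Under the prior $\bth\sim\calN(0,\frac{\sigma^2}{4n}\bI)$, the posterior is Gaussian with covariance $\frac{\sigma^2}{4n}(\bI+\widehat\bGam)^{-1}$. Since $\E\tr\widehat\bGam=m$, with probability at least $3/4$ we have
\[
\tr(\bI+\widehat\bGam)^{-1}\ge\frac{m^2}{m+\tr\widehat\bGam}\ge\frac m5 .
\]
By \eqref{eq:small}, the squared error is at least $c\sigma^2m/n$ with probability at least $3/8$ on average over the prior, and hence for some $\bth$. This argument is valid for every $n$.

For general $\bSig$, let $\by_U=\frac14\bSig^{1/2}(\bW\bz+\bh)$, and give the entries of $\bW$ independent $\calN(0,1/n)$ priors. The law is in $\mathcal P$ if $\norm{\bW-\bSig^{-1/2}\Pi(\bSig^{1/2}\bW)}\le1$, an event whose prior probability tends to one as $n\to\infty$. Under the posterior, the rows of $\bW$ are independent Gaussian vectors with covariance $(n\bI+\sum_i\bz^i(\bz^i)\T)^{-1}$. This matrix is at least $\bI/(3n)$ with probability tending to one. In that case the coordinates $\frac14\langle\bSig^{1/2}\bB_j,\bW\rangle$ of $\Fb$ have total posterior variance at least $\tr(\bLam\bSig)/(48n)$.

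By \eqref{eq:small}, with probability at least $1/2-o(1)$ the law is in $\mathcal P$ and the squared error is at least $c\tr(\bLam\bSig)/n$. The $o(1)$ term does not depend on the learner. For large $n$, some law in $\mathcal P$ therefore produces this error with probability at least $1/4$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:size}]
The bank consists of flattened symmetric tensors. Let $p\ge2$ and $d=(D-1)p+1$. Index $U$ by the multi-indices $\alpha\in\mathbb Z_{\ge0}^d$ with $|\alpha|=p-1$, so that $N_0=\binom{Dp-1}{p-1}\ge d$. Also label $d$ of the nodes as $1,\dots,d$. For each multi-index $\gamma$ with $|\gamma|=p$, let $\bQ_\gamma$ have the entry $\sqrt{\gamma_a/p}$ in position $(\gamma-\mathbf 1_a,a)$ whenever $\gamma_a\ge1$, and zeros elsewhere. Here $\mathbf 1_a$ is the $a$th unit multi-index.

These matrices have disjoint supports and unit Frobenius norm. For their span $\calV$, the leverage matrix is diagonal, with
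\[
\bLam_{\alpha\alpha}=\sum_{a=1}^d\frac{\alpha_a+1}{p}=\frac{p-1+d}{p}=D .
\]
For $\bb\in\bbR^d\setminus\{0\}$, the filter $\sum_\gamma\bb^\gamma\sqrt{p/\gamma!}\,\bQ_\gamma$ has entry $b_a\bb^\alpha/\sqrt{\alpha!}$ in position $(\alpha,a)$. It is nonzero, and it annihilates every input whose coordinates $1,\dots,d$ form a vector orthogonal to $\bb$.

Since $2N_0\le DN_0=\binom{Dp}{p}$, we have $\log(2N_0)\le p(1+\log D)$. The hypothesis thus gives $n<d$, so some nonzero filter in $\calV$ annihilates all $n$ inputs. Under a standard Gaussian prior on $\bF\in\calV$, the posterior is then a Gaussian law on an affine space of positive dimension, and has no atoms. Hence $\Pr(\widetilde\bF=\bF)=0$ on average over the prior, and so for almost every $\bF$.
\end{proof}

\end{document}
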